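\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\amp}{\operatorname{amp}}
\newcommand{\cond}{\operatorname{cond}}

\title{Sparse Fourier Sampling with Noise:\\ How Many Tilts Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Fourier algorithms read a signal along a few lines, since each line costs only a one-dimensional FFT. Choi, Christlieb and Wang \cite{CCW} resolve the resulting collisions by tilting the lines and subtracting the modes already found. They leave noisy data and worst-case complexity open. Without noise, subtraction is very effective: $k$ given modes of bandwidth at most $k$ are determined by $L$ lines with $O(k^{1+1/(2^L-1)})$ samples each.

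We prove that this gain disappears under worst-case noise. With $L$ tilts and bounded noise amplification, the optimal number of samples is $k^{1+1/L-o(1)}$. The lower bound holds for arbitrary equispaced lines and every decoder, even when the frequencies are known. For the lines of prime length used in aliasing algorithms, near-linear sampling needs $\Omega(\log k/(\log\log k\,\log\log\log k))$ tilts, even with polylogarithmically many shifts of each. This is sharp up to the last factor. A bounded condition number needs $k^{2-o(1)}$ samples for every fixed number of lines.
\end{abstract}

\section{INTRODUCTION}

A function of $d$ variables with bandwidth $N$ has $N^d$ Fourier coefficients, which is far too many to compute when $d$ is large. If only $k$ of them are nonzero, we can restrict the function to a line and apply a one-dimensional FFT. The restriction projects the frequencies, and some of them collide, so more than one line is used. Each new direction requires all $k$ frequencies to be projected again. The number of directions, or \emph{tilts}, is therefore a basic cost alongside the number of samples.

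The randomized algorithms of \cite{GGIMS,HIKP} sample along arithmetic progressions. The deterministic algorithms of \cite{Iwen,LWC} use full periods of prime length. In \cite{CCW}, the method of \cite{LWC} was carried to high dimensions by unwrapping and tilting, and was analyzed for random spectra without noise. Subtraction of recovered modes is essential there.

When the frequencies are given, the same sampling sets are known as rank-1 lattices. A single lattice can require order $k^2$ points \cite{BKUV}. K\"ammerer \cite{Kam} showed that $O(\log k)$ lattices of size $O(k)$ suffice when $N\le k$. He observed small condition numbers and singled out their boundedness as the main unproved property. Two deterministic constructions were given in \cite{GIKV}. The second saves samples by subtraction but comes without the approximation guarantees of the first. Unknown frequencies are treated in \cite{KKV}, and many shifts of one lattice are used in \cite{DD}.

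These works do not say how many tilts stable recovery requires, and a lower bound meets two obstacles. First, one frequency set must defeat all choices of lines, including lines designed for that set. Second, stability does not force every frequency to be isolated on some line, because a decoder may untangle collisions by subtraction or least squares. We must find a signal of large norm that is small on all the lines together.

In this paper we construct such signals. We obtain the following results for worst-case sets of $k$ frequencies.
\begin{itemize}
\item With a fixed number $L$ of tilts, the optimal sample exponent for bounded noise amplification is exactly $1+1/L$ (Theorems \ref{main} and \ref{upper}). Any fixed number of shifts leaves it unchanged. It is attained by isolating each frequency on one line, so subtraction cannot improve it.
\item Suppose that the oversampling, the amplification and the number of shifts are polylogarithmic. Then closed lines of prime length need $\Omega(\log k/(\log\log k\,\log\log\log k))$ tilts, and $O(\log k/\log\log k)$ suffice. Arbitrary lines need at least $(\log k)^{1/3-o(1)}$ tilts (Theorem \ref{many}). Without noise, $O(\log\log k)$ tilts suffice.
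\item For a bounded condition number, the optimal exponent is $2$ for every fixed number of lines. Moreover, the condition numbers in \cite{Kam} are unbounded over general frequency sets (Theorem \ref{condition}).
\end{itemize}

Several ingredients come from earlier work. The use of quadratic residues in Section \ref{plane} follows Green and Ruzsa \cite{GR}. Bakshi et al.\ \cite{BCKKW} used arithmetic Kakeya sets to force a heavy bin in linear hashing, which is the closest earlier result. The one-tilt example in Section \ref{high} is an integer form of the projectively transformed grid behind Wolff's Furstenberg sets \cite{Wolff}; see \cite{ADMPT,Tao} for related examples. Cancelling one coordinate by many small ones is known for sparse matrices \cite{GMM}. The new steps are to force heavy bins for $L$ tilts through one common frequency at optimal cost, and to make them cancel on arbitrary, possibly overlapping, lines.

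\section{PRELIMINARIES}

\subsection{Review of Sampling along Lines}

We write $e(x)=e^{2\pi i x}$, and $\|x\|$ for the distance from $x\in\R$ to $\Z$. Logarithms are natural unless a base is shown. A set $S\subset\Z^d$ has \emph{bandwidth} $N$ if it lies in $[-N/2,N/2)^d$. A \emph{signal on} a finite set $S$ is a function
\[
f(t)=\sum_{w\in S}a_w\,e(w\cdot t),\qquad \|f\|_2^2=\sum_{w\in S}|a_w|^2 .
\]

A \emph{tilt} is a pair $(z,p)$ with step $z\in\R^d$ and length $p\in\mathbb N$. Together with a \emph{shift} $t_0\in\R^d$, it gives the \emph{line} of points $t_0+nz$, $0\le n<p$. The tilt is \emph{closed} if $z$ has order exactly $p$ in $\R^d/\Z^d$. In that case the values $w\cdot z \bmod 1$ sort the frequencies into $p$ bins, and Parseval's identity gives
\begin{equation}\label{bins}
\frac1p\sum_{n=0}^{p-1}|f(nz)|^2=\sum_{\text{bins }\beta}\Big|\sum_{w\in\beta}a_w\Big|^2 .
\end{equation}

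An \emph{$(L,s)$-scheme} $X$ consists of at most $L$ tilts, each used with between one and $s$ shifts. Its number of samples $M$ is counted with multiplicity. We put
\[
\|f\|_X^2=\frac1M\sum_{t\in X}|f(t)|^2 .
\]

We shall use the normalized Fej\'er kernel
\[
F_\lambda(x)=\Big|\frac1\lambda\sum_{n=0}^{\lambda-1}e(nx)\Big|^2
=\sum_{|h|<\lambda}\frac{\lambda-|h|}{\lambda^2}\,e(hx).
\]
It takes values in $[0,1]$ and has mean $1/\lambda$. Its coefficients are nonnegative and sum to $1$. It satisfies
\begin{equation}\label{fejer}
1-2\pi\lambda\|x\|\le F_\lambda(x)\le(2\lambda\|x\|)^{-2},
\qquad F_\lambda(x)\ge \frac4{\pi^2}\ \text{ if }\|x\|\le\frac1{2\lambda}.
\end{equation}

We also use the large sieve inequality \cite{MV}: if the points $x_r$ are $\delta$-separated modulo $1$ and $n$ runs over $P$ consecutive integers, then the matrix $(e(nx_r))$ has squared operator norm at most $P+1/\delta$.

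\subsection{Problem Setting and Worst Case Scenario with Noise}

The \emph{noise amplification} and the \emph{condition number} of $X$ on $S$ are
\[
\amp(X,S)=\sup_f\frac{\|f\|_2}{\|f\|_X},\qquad
\cond(X,S)=\amp(X,S)\cdot\sup_f\frac{\|f\|_X}{\|f\|_2},
\]
where $f$ runs over the nonzero signals on $S$. A single mode shows that both suprema are at least $1$. If $M<|S|$, the amplification is infinite.

Suppose the samples carry arbitrary noise of root mean square at most $\nu$. Least squares has error at most $\nu\amp(X,S)$, and no decoder has a better worst case. Indeed, if $\|f\|_X\le\nu$, then zero data are consistent with both $f$ and $-f$, and every output is at distance at least $\|f\|_2$ from one of them. Our lower bounds therefore apply whether or not $S$ is known. They also apply to adaptive algorithms, by considering the lines read on zero data. For a random scheme they hold for every outcome, with the signal and noise chosen afterwards. They do not concern guarantees, such as those of \cite{HIKP}, in which signal and noise are fixed before the random choices.

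The worst case scenario of \cite{CCW} is a set, such as the vertices of a cube, in which every frequency collides under every projection. With noise, it is enough that \emph{one} frequency $w$ collides with \emph{many} others under every projection. We call this configuration a \emph{star}. Its $i$th arm consists of points $w+xv_i$, where $v_i$ is nearly invisible to tilt $i$. The average of the modes on this arm imitates $e(w\cdot t)$ on tilt $i$, although it has small norm.

An arm may be invisible to other tilts as well, so we cannot simply subtract all the averages. The following definition records what we need. An \emph{alias system} of accuracy $H$ and weight $E$ for tilts $(z_j,p_j)$, $1\le j\le L$, consists of nonzero vectors $v_i\in\Z^d$, sets $I_i\subset\{1,\dots,L\}$ and integers $c_i$, for $1\le i\le L$, such that $\sum_i|c_i|\le E$ and
\begin{align}
&\|v_i\cdot z_j\|\le\frac1{Hp_j} &&\text{if } j\in I_i,\label{A1}\\
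&\Big|\frac1{p_j}\sum_{n=0}^{p_j-1}e(nh\,v_i\cdot z_j)\Big|\le\frac1H
&&\text{if } j\notin I_i,\ h\in\Z,\ 1\le |h|\le H,\label{A2}\\
&\sum_{i:\ j\in I_i}c_i=1 &&\text{for every } j.\label{A3}
\end{align}
The next two sections construct alias systems, and small sets that contain a star for every choice of the vectors $v_i$ in a large box.

\section{TWO DIMENSIONAL STARS}\label{plane}

\subsection{Stars of Arithmetic Progressions}

We give each arm its own block of digits of the center $w$. These digits are chosen so that the arm falls into a fixed sparse set.

\begin{lemma}\label{digits}
There is an absolute constant $0<c_0\le1/100$ with the following property. Let $\Lambda\ge16$ and $1\le L\le\Lambda$ be integers, let $G\ge\Lambda$, and suppose that
\[
L\,\log G\,\log\log\Lambda\le c_0\log k .
\]
Then there is a set $S\subset\Z^2$ of size $k$ and bandwidth $k$ such that, for all $v_1,\dots,v_L\in\Z^2$ with $|v_i|_\infty\le\sqrt{Gk}$, some $w$ satisfies
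\[
w+nv_i\in S\qquad(1\le i\le L,\ |n|\le\Lambda).
\]
\end{lemma}

\begin{proof}
Let $Q$ be the product of the first $m=\lceil\log(3\Lambda^2)/\log(3/2)\rceil$ odd primes. Then $\log Q=O(\log\Lambda\,\log\log\Lambda)$. Modulo an odd prime $q$, the polynomial $a^2+na$ takes $(q+1)/2\le2q/3$ values. By the Chinese Remainder Theorem, the set
\[
D_n=\{a^2+na+u \bmod Q:\ a,u\in\Z,\ |u|\le\Lambda\}
\]
has at most $(2\Lambda+1)(2/3)^mQ\le Q/\Lambda$ elements.

Put $A=\lceil\sqrt{Gk}\rceil$ and $b=\lceil\log G/\log\Lambda\rceil+7\le9\log G/\log\Lambda$. If $c_0$ is small enough, then $Q^{Lb}\le\sqrt k\le A$. Define digit $r$ of any integer $x$ to be $\lfloor x/Q^r\rfloor\bmod Q$. Block $i$ consists of the positions $(i-1)b\le r<ib$.

Let $S_{i,n}$ be the set of integer points of $[-2\Lambda A,2\Lambda A]^2$ whose first coordinate has all its block $i$ digits in $D_n$. This condition has period $Q^{Lb}\le A$ and density at most $\Lambda^{-b}$. Hence $|S_{i,n}|\le(5\Lambda A)^2\Lambda^{-b}$. The union over $i\le L$ and $|n|\le\Lambda$ has at most
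\[
3\Lambda^2\cdot25\Lambda^2\cdot4Gk\cdot\Lambda^{-b}\le k
\]
points. Since $\Lambda\le G\le k^{1/100}$, the union has bandwidth $k$. Enlarge it within that bandwidth to a set $S$ of size $k$.

Now let $v_1,\dots,v_L$ be given, and let $y_i$ be the first coordinate of $v_i$. Take $w=(x,0)$ with $0\le x<Q^{Lb}$, where each block $i$ digit of $x$ is the square modulo $Q$ of the corresponding digit of $y_i$. For $|n|\le\Lambda$,
\[
\lfloor(x+ny_i)/Q^r\rfloor=\lfloor x/Q^r\rfloor+n\lfloor y_i/Q^r\rfloor+u
\]
with a carry $|u|\le\Lambda$. Thus the block $i$ digits of $x+ny_i$ lie in $D_n$. Also $|w+nv_i|_\infty\le(\Lambda+1)A$, so $w+nv_i\in S_{i,n}$.
\end{proof}

\subsection{Alias Systems for Lines of Prime Length}

\begin{lemma}\label{prime}
Consider $L$ closed tilts in $\R^2$ whose lengths are primes in $(P,M]$, where $P\ge\max(H,L,\sqrt{2M})$. They have an alias system of accuracy $H$ and weight $L^2$ with $|v_i|_\infty\le L\sqrt M$.
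\end{lemma}

\begin{proof}
The lattice $Z_j=\{v\in\Z^2: v\cdot z_j\in\Z\}$ has prime index $p_j>P$. Therefore
\begin{equation}\label{divide}
nv\in Z_j\ \text{ with }\ v\in\Z^2,\ 0<|n|\le P\quad\Longrightarrow\quad v\in Z_j .
\end{equation}
Let $B=[-\sqrt M,\sqrt M]^2$. By the pigeonhole principle, $Z_j\cap B$ contains a nonzero vector. If $Z_i\ne Z_j$, then $Z_i\cap Z_j$ has index $p_ip_j>2M$. It cannot contain two independent vectors of $B$, since their determinant has absolute value at most $2M$.

Call $i$ \emph{planar} if $Z_i\cap B$ contains independent vectors $a,a'$. By (\ref{divide}), a lattice $Z_j\ne Z_i$ then contains at most one of the vectors $a+na'$, $0\le n<L$. Let $v_i$ be one of them that lies in no such $Z_j$. Otherwise call $i$ \emph{linear}. In that case $Z_i\cap B$ consists of multiples of one primitive vector $v_i$, and $v_i\in Z_i\cap B$ by (\ref{divide}).

Set $I_i=\{j:v_i\in Z_j\}$. The left sides of (\ref{A1}) and (\ref{A2}) vanish, the latter by (\ref{divide}). For planar $i$, we have $I_i=\{j:Z_j=Z_i\}$, and all these indices are planar. For linear $i$ and $j$, we have $j\in I_i$ exactly when $v_j=\pm v_i$.

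Choose one linear index for each pair $\pm v_i$ that occurs, and give it coefficient $1$. Choose one planar index $i$ for each planar lattice, and let $c_i$ be $1$ minus the number of chosen linear indices $i'$ with $v_{i'}\in Z_i$. Give all other indices coefficient $0$. Then (\ref{A3}) holds and every $|c_i|\le L$.
\end{proof}

\subsection{Hiding a Signal from All Shifts}

An arm that is a long progression can imitate the center on many parallel lines at once.

\begin{lemma}\label{hide}
Suppose an $(L,s)$-scheme has an alias system of weight $E$ and accuracy $H\ge7\lambda^2$, where $\lambda\ge2ELs$ is an integer. Suppose $w+nv_i\in S$ for all $i$ and all $|n|\le Ls\lambda$. Then some signal $f$ on $S$ satisfies $\|f\|_2\ge1/2$ and $|f|\le2E$, and has mean square at most $2E^2Ls/\lambda$ on every line of the scheme.
\end{lemma}

\begin{proof}
Let $t_\ell$ be the shift of line $\ell$. Define
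\[
u_i(t)=1-\prod_\ell\Big(1-F_\lambda\big(v_i\cdot(t-t_\ell)\big)\Big),\qquad
f(t)=e(w\cdot t)\Big(1-\sum_ic_iu_i(t)\Big),
\]
where the product is over the at most $Ls$ lines with tilt in $I_i$. Then $f$ is a signal on $S$. We have $0\le u_i\le1$, so $|f|\le1+E\le 2E$. Moreover, $u_i$ lies between the maximum and the sum of the kernels in its product. Since $v_i\ne0$, the mean of $u_i$ on the torus is at most $Ls/\lambda$. The coefficient of $f$ at $w$ is therefore at least $1-ELs/\lambda\ge1/2$.

Consider a line with tilt $j$. If $j\in I_i$, then (\ref{A1}) and (\ref{fejer}) give $|u_i-1|\le2\pi\lambda/H\le1/\lambda$ on it. If $j\notin I_i$, then by (\ref{A2}) each kernel has mean at most $1/\lambda+1/H\le 2/\lambda$ on it, so $u_i^2$ has mean at most $2Ls/\lambda$. In both cases $u_i-\mathbf 1_{j\in I_i}$ has root mean square at most $\sqrt{2Ls/\lambda}$. Now apply (\ref{A3}) and the triangle inequality.
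\end{proof}

\section{HIGH DIMENSIONAL STARS}\label{high}

The stars of Section \ref{plane} are too expensive to give the sharp exponent. Here we space the points of each arm unevenly. The multipliers become very large, but they do not depend on $d$, so their cost is negligible in high dimensions.

\subsection{Unevenly Spaced Arms}

\subsubsection{Example of One Tilt}

Write a vector $v$ with entries of size $Q^2$ in the unwrapped form $v=y+Qy'$, where $y$ and $y'$ have entries of size $Q$. For $0\le n<Q$,
\begin{equation}\label{identity}
y+\frac{n}{Q-n}\,v=\frac{Q}{Q-n}\,(y+ny').
\end{equation}
For fixed $n$, the right side takes only $(O(Q))^d$ values, while $v$ takes about $Q^{2d}$. After clearing denominators, a few dilated boxes therefore contain an arm for each of nearly quadratically many vectors $v$.

\subsubsection{Generalization}

In (\ref{identity}), the center $y$ only has to be congruent to $v$ modulo $Q$. With coprime moduli, one center can serve $L$ arms.

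\begin{lemma}\label{projective}
Let $Q>\lambda\ge1$ be integers and let $Q_1,\dots,Q_L$ be distinct primes in $[Q,2Q]$. For $1\le i\le L$ and $1\le n\le\lambda$, put
\[
Y=\prod_iQ_i,\qquad D=\prod_{i,n}(Q_i-n),\qquad x_{in}=\frac{Dn}{Q_i-n}.
\]
For each $i$, the $x_{in}$ are distinct positive integers. For every $d$ there is a set $S\subset\Z^d$ of bandwidth $13\lambda QDY$, with
\[
|S|\le(L\lambda+1)(7\lambda Y)^d,
\]
such that for all $v_1,\dots,v_L\in\Z^d$ with $|v_i|_\infty\le QY$, some $w\in S$ satisfies $w+x_{in}v_i\in S$ for all $i,n$.
\end{lemma}

\begin{proof}
The $x_{in}$ are integers by the choice of $D$, and they increase with $n$. Let $S$ be the union of the dilates of $[-3\lambda Y,3\lambda Y]^d\cap\Z^d$ by the integers $D$ and $DQ_i/(Q_i-n)$. There are at most $L\lambda+1$ factors, each at most $2QD$. This gives the stated size and bandwidth.

Given the $v_i$, use the Chinese Remainder Theorem to choose $y\in\{0,\dots,Y-1\}^d$ with $y\equiv v_i\pmod{Q_i}$ for every $i$. Then $v_i=y+Q_iy_i$ with $|y_i|_\infty\le2Y$. For $w=Dy\in S$, identity (\ref{identity}) gives
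\[
w+x_{in}v_i=\frac{DQ_i}{Q_i-n}\,(y+ny_i)\in S.\qedhere
\]
\end{proof}

\subsection{Alias Systems for Arbitrary Lines}

Arbitrary lines may overlap, nearly coincide, or repeat points. We handle all these cases by attaching to each tilt the other tilts that it nearly determines.

\begin{lemma}\label{general}
Consider $L$ tilts in $\R^d$ of lengths at most $M$, and points $t_1,\dots,t_m\in\R^d$, where $m\ge0$. Let $H,U$ be positive integers, put $K=4L^2H^3$, and suppose that
\[
(U+1)^d>MK^{L+m}.
\]
Then there is an alias system of accuracy $H$ and weight $2^L$ such that $i\in I_i$, $|v_i|_\infty\le LU$ and $\|v_i\cdot t_l\|\le1/H$ for all $i,l$.
\end{lemma}

\begin{proof}
Put $R=LH$ and $B=\{0,\dots,U\}^d$. For each $j$, divide $\R/\Z$ into $Rp_j$ equal half-open arcs. The \emph{$j$-label} of $x\in B$ is the arc containing $x\cdot z_j$. Similarly, label each $x\cdot t_l$ by one of $R$ equal arcs. For $I\subset\{1,\dots,L\}$, an \emph{$I$-cell} is a class of points of $B$ that share these $m$ labels and their $j$-labels for all $j\in I$.

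\emph{The sets $I_i$.} Call $I$ \emph{saturated} if, for every $j\notin I$, some $I$-cell contains more than $K$ different $j$-labels. The full index set is saturated. An intersection of saturated sets is saturated, because cells grow when $I$ shrinks. Let $I_i$ be the smallest saturated set containing $i$. Then
\begin{equation}\label{order}
j\in I_i\iff I_j\subset I_i .
\end{equation}

Suppose $I\subset I_i$ is not saturated. Then some $j\notin I$ has at most $K$ labels on every $I$-cell, and hence on every $I_i$-cell. This forces $j\in I_i$. Adding $j$ to $I$ multiplies the number of cells by at most $K$. Starting from $\{i\}$, we reach $I_i$ in at most $L-1$ such steps. The number of $I_i$-cells is therefore at most
\[
R^{m+1}MK^{L-1}\le MK^{L+m}/L ,
\]
so some $I_i$-cell has more than $L$ points.

\emph{The vectors $v_i$.} Fix $i$, and let $B_0$ be such a cell. For each $j\notin I_i$, choose a set $B_j$ of more than $K$ points that lie in one $I_i$-cell and have distinct $j$-labels. For $j=0$ and each $j\notin I_i$, fix $x_j\in B_j$ and draw $\xi_j\in B_j$ uniformly and independently. Set
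\[
v_i=\sum_j(\xi_j-x_j).
\]
There are at most $L$ terms, and each is a difference of two points in one $I_i$-cell. This gives (\ref{A1}), together with the bounds on $|v_i|_\infty$ and $\|v_i\cdot t_l\|$.

For $j\notin I_i$, let
\[
W_j=\{\theta\in\R/\Z:\ \|h\theta\|<H/p_j\text{ for some integer }1\le h\le H\}.
\]
If $v_i\cdot z_j\notin W_j$, then (\ref{A2}) holds by summing the geometric series. Each $h$ contributes $h$ arcs of length at most $2H/(hp_j)$ to $W_j$. Hence any translate of $W_j$ meets at most
\[
\sum_{h=1}^H h\Big(\frac{2HR}{h}+2\Big)\le4H^2R=\frac KL
\]
of the arcs used as $j$-labels. Conditioning on all variables except $\xi_j$ gives $\mathbb P(v_i\cdot z_j\in W_j)<1/L$. Conditioning on all except $\xi_0$ gives $\mathbb P(v_i=0)<1/L$. There are at most $L$ bad events, so some choice avoids them all.

\emph{The coefficients $c_i$.} List the distinct sets $I_i$ as $J_1,\dots,J_r$ in order of nonincreasing size, and define recursively
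\[
\gamma_n=1-\sum_{n':\ J_{n'}\supsetneq J_n}\gamma_{n'}.
\]
By induction, $|\gamma_n|\le2^{n-1}$. Put $c_i=\gamma_n$ for one index $i$ with $I_i=J_n$, and $c_i=0$ for the remaining indices. The weight is at most $2^L$, and (\ref{order}) gives (\ref{A3}).
\end{proof}

\section{ANALYSIS}

We now combine the constructions. We begin with a fixed number of tilts.

\begin{theorem}\label{main}
Fix integers $L,s\ge1$ and numbers $\kappa\ge1$ and $0<\varepsilon<1$. There is a constant $N$ such that, for every large $k$, some set $S$ of at most $k$ frequencies, of bandwidth $N$ and in dimension $O(\log k)$, has the following property. Every $(L,s)$-scheme $X$ with $\amp(X,S)\le\kappa$ has
\[
M>k^{1+1/L-\varepsilon}.
\]
Such sets also exist in every fixed dimension, with bandwidth $k^{O(1)}$.
\end{theorem}

\begin{proof}
Fix an integer $\lambda>2\cdot4^L\kappa^2$. For large $Q$, the interval $[Q,2Q]$ contains $L$ primes. In Lemma \ref{projective} we have $Q\ge Y^{1/L}/2$, so we can fix $Q$ so large that
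\[
QY/L\ge(7\lambda Y)^{1+1/L-\varepsilon/2}.
\]
Put
\[
x_*=\max_{i,n}x_{in},\quad H=13\lambda x_*,\quad K=4L^2H^3,\quad
U=\lfloor QY/L\rfloor,\quad N=13\lambda QDY .
\]
None of these depends on $k$. Let $d$ be the largest integer with $(L\lambda+1)(7\lambda Y)^d\le k$, and take $S$ from Lemma \ref{projective}. Then $(U+1)^d$ is at least a constant multiple of $k^{1+1/L-\varepsilon/2}$.

Suppose $X$ has $M\le k^{1+1/L-\varepsilon}$. For large $k$, we have $(U+1)^d>MK^{L+Ls}$. Apply Lemma \ref{general}, taking the $t_l$ to be all the shifts of $X$. The resulting vectors satisfy $|v_i|_\infty\le QY$, so Lemma \ref{projective} supplies a center $w$. (If $X$ has fewer than $L$ tilts, the extra arms are not used.) Define
\begin{equation}\label{arms}
u_i(t)=\frac1\lambda\sum_{n=1}^\lambda e(x_{in}v_i\cdot t),\qquad
f(t)=e(w\cdot t)\Big(1-\sum_ic_iu_i(t)\Big).
\end{equation}
This is a signal on $S$. Since $x_{in}v_i\ne0$, its coefficient at $w$ is $1$, and $\|f\|_2\ge1$.

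Consider a line with tilt $j$. If $j\in I_i$, then $\|v_i\cdot t\|\le2/H$ at every point of the line. Hence
\begin{equation}\label{near}
|u_i(t)-1|\le4\pi x_*/H\le1/\lambda .
\end{equation}
If $j\notin I_i$, expand $|u_i|^2$ and apply (\ref{A2}) with $h=x_{in}-x_{in'}$. The mean of $|u_i|^2$ on the line is at most $1/\lambda+1/H\le2/\lambda$.

By (\ref{A3}) and the triangle inequality, $f$ has root mean square at most $2^L\sqrt{2/\lambda}<1/\kappa$ on every line. Thus $\amp(X,S)>\kappa$.

For the last assertion, use the full unwrapping $g(t)=f(t,Nt,\dots,N^{d-1}t)$ of \cite{CCW}. It is injective on frequencies, and a one-dimensional scheme for $g$ is a $d$-dimensional scheme for $f$ with the same $L$, $s$ and $M$. In any other dimension, place the unwrapped set on a coordinate axis.
\end{proof}

The signal in this proof is small on each line separately, so weighting the lines differently does not help.

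The next theorem shows that the exponent is sharp. Its second part is the isolation argument of \cite{Kam}, with different parameters.

\begin{theorem}\label{upper}
Let $S\subset\Z^d$ have $k$ elements, and let $L\ge1$.
\begin{enumerate}
\item[(a)] Some $(L,1)$-scheme has $M\le50L^2k^{1+1/L}$ and $\amp(X,S)\le6\sqrt L$. For $L=1$, it also has $\cond(X,S)\le10$.
\item[(b)] If $S$ has bandwidth $k$, some $(L,1)$-scheme with closed tilts of prime length has $M\le2Lk^{1+1/L}$ and $\amp(X,S)\le\sqrt L$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $\eta=1/(24L)$ and $p=\lceil k^{1+1/L}/\eta\rceil$. Draw $z_1,\dots,z_L$ independently and uniformly from $[0,1)^d$, and sample at $nz_i$ for $|n|<p$. Call $w\in S$ \emph{good} for $i$ if
\[
\sum_{w'\in S\setminus\{w\}}F_p\big((w'-w)\cdot z_i\big)\le\eta .
\]
The sum has expectation $(k-1)/p$, so this fails with probability less than $k^{-1/L}$. By the union bound, we can fix the $z_i$ so that every $w$ is good for some index $i(w)$. By (\ref{fejer}), the points $w\cdot z_i$ with $i(w)=i$ are $1/(2p)$-separated modulo $1$.

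For a signal $f$ on $S$, define
\[
y_w=\sum_{|n|<p}\frac{p-|n|}{p^2}\,f(nz_{i(w)})\,e(-nw\cdot z_{i(w)})
=\sum_{w'}F_p\big((w'-w)\cdot z_{i(w)}\big)\,a_{w'} .
\]
Thus $y=(I+T)a$, where $T$ is nonnegative and has row sums at most $\eta$. By separation and (\ref{fejer}), its column sums are at most $2L(1+\pi^2/6)<6L$. The Schur test bounds its operator norm by $\sqrt{6L\eta}=1/2$. Hence $\|f\|_2\le2\|y\|_2$. The large sieve on each line gives
\[
\|y\|_2^2\le\frac{4p}{p^2}\sum_{t\in X}|f(t)|^2\le8L\|f\|_X^2 .
\]
So the amplification is at most $\sqrt{32L}$. For $L=1$, all the projected frequencies are separated, and the large sieve also gives $\|f\|_X^2\le3\|f\|_2^2$.

(b) Choose a prime $k^{1+1/L}<p\le2k^{1+1/L}$. Draw the vectors $pz_i$ independently and uniformly from the nonzero vectors modulo $p$. Two given frequencies collide on one line with probability at most $1/p$. Since $k(k/p)^L<1$, some choice isolates every frequency on at least one line. Then (\ref{bins}) gives $\|f\|_2^2\le L\|f\|_X^2$.
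\end{proof}

Algorithms that must locate the frequencies use a growing number of shifts, and can often tolerate logarithmic losses. The following theorem allows both. We say that a scheme is \emph{$\Gamma$-efficient} for a set $S$ of size $k$ if it has at most $\Gamma$ shifts per tilt, at most $\Gamma k$ samples, and amplification at most $\Gamma$.

\begin{theorem}\label{many}
There is an absolute constant $c>0$ such that the following hold for all large $k$ and all integers $\Gamma\ge(\log k)^2$.
\begin{enumerate}
\item[(a)] For some $S\subset\Z^2$ of size $k$ and bandwidth $k$, every $\Gamma$-efficient scheme with $L$ closed tilts of prime length has
\[
L\ge\frac{c\log k}{\log\Gamma\,\log\log\Gamma}.
\]
Conversely, $\lceil2\log k/\log\Gamma\rceil$ such tilts suffice for every set of size $k$ and bandwidth $k$, in every dimension.
\item[(b)] If $\log\Gamma\le(\log k)^{1/4}$, then for some $S\subset\Z^2$ of size $k$ and bandwidth $k$, every $\Gamma$-efficient scheme with $L$ arbitrary tilts has
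\[
L\ge c\,(\log k/\log\log k)^{1/3}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put
\[
\lambda=\Gamma^9,\qquad \Lambda=G=\Gamma^{11},\qquad
L_0=\Big\lfloor\frac{c_0\log k}{\log\Lambda\,\log\log\Lambda}\Big\rfloor\le\Gamma .
\]
It suffices to prove $L>L_0$. We may assume $L_0\ge1$, and then $\Gamma^{11}\le k^{1/100}$. Take $S$ from Lemma \ref{digits} with $L_0$ arms, and suppose $X$ is $\Gamma$-efficient with $L\le L_0$ tilts.

Since $M\ge k$, the lines of length at most $k^{3/4}$ hold at most a fraction $\Gamma^2k^{-1/4}<1$ of the samples. Apply Lemma \ref{prime} to the remaining tilts, with $P=k^{3/4}$ and $H=7\lambda^2$. The alias system has weight at most $\Gamma^2$, and $|v_i|_\infty\le\Gamma\sqrt{\Gamma k}\le\sqrt{Gk}$.

Lemmas \ref{digits} and \ref{hide} now give a signal with $\|f\|_2\ge1/2$ and $|f|\le2\Gamma^2$, whose mean square on each remaining line is at most $2\Gamma^6/\lambda$. Including the short lines,
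\[
\|f\|_X^2\le2\Gamma^{-3}+4\Gamma^6k^{-1/4}<\frac1{4\Gamma^2}.
\]
This contradicts $\amp(X,S)\le\Gamma$.

For the converse, apply Theorem \ref{upper}(b) with $L=\lceil2\log k/\log\Gamma\rceil$. For large $k$, both $k^{1/L}$ and $2L$ are at most $\sqrt\Gamma$.

(b) Let $L_0=\lfloor c_1(\log k/\log\log k)^{1/3}\rfloor$ for a small constant $c_1>0$. For large $k$, we have $\log\Gamma\le L_0\le\Gamma$. Put
\[
\lambda=4^{L_0}\Gamma^5,\quad\Lambda=\Gamma^2\lambda,\quad H=7\lambda^2,\quad
K=4L_0^2H^3,\quad G=\Gamma^3K^{L_0}.
\]
Then $\log G=O(L_0^2)$ and $\log\log\Lambda\le\log\log k$. If $c_1$ is small enough, Lemma \ref{digits} gives a set $S$ with $L_0$ arms.

Suppose $X$ is $\Gamma$-efficient with $L\le L_0$ tilts. Apply Lemma \ref{general} with $m=0$ and $U=\lfloor(\Gamma kK^{L_0})^{1/2}\rfloor$. The alias system has weight at most $2^{L_0}$, and $|v_i|_\infty\le LU\le\sqrt{Gk}$. Lemmas \ref{digits} and \ref{hide} give a signal with $\|f\|_2\ge1/2$ and $\|f\|_X^2\le2\Gamma^{-3}$. This is again a contradiction.
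\end{proof}

A bounded condition number is a stronger requirement, and a single arm is enough to violate it. Part (b) below adapts the heavy bins of \cite{GR,BCKKW} to this setting.

\begin{theorem}\label{condition}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $L,s,\kappa,\varepsilon$ as in Theorem \ref{main}. For every large $k$, there is a set $S$ of at most $k$ frequencies and of constant bandwidth such that every $(L,s)$-scheme with $\cond(X,S)\le\kappa$ has $M>k^{2-\varepsilon}$.
\item[(b)] Let $\Gamma=k^{c/\log\log k}$, where $c>0$ is a small absolute constant. For every large $k$, there is $S\subset\Z^2$ of size $k$ and bandwidth $k$ such that every scheme with at most $\Gamma$ lines and at most $\Gamma k$ samples has $\cond(X,S)\ge\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Build $S$ as in the proof of Theorem \ref{main}, but with one arm and with $\lambda>4Ls\kappa^2$. Suppose $M\le k^{2-\varepsilon}$, and apply that proof to the longest line of $X$ alone. By (\ref{arms}) and (\ref{near}), the signal $g(t)=e(w\cdot t)u_1(t)$ has $\|g\|_2^2=1/\lambda$, and $|g|\ge1/2$ on that line. The line holds at least $M/(Ls)$ samples. Hence $\cond(X,S)^2\ge\lambda/(4Ls)>\kappa^2$.

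(b) For small $c$, Lemma \ref{digits} applies with one arm, $\Lambda=\lceil4\Gamma^3\rceil$ and $G=13\Lambda\Gamma$. Let the longest line have step $z$ and shift $t_0$. The pigeonhole principle gives a nonzero $v\in\Z^2$ with $|v|_\infty\le\sqrt{Gk}$ and $\|v\cdot z\|\le1/(Gk)$. With the corresponding center $w$, put
\[
g(t)=\frac{e(w\cdot t)}{\Lambda}\sum_{n=1}^{\Lambda}e\big(nv\cdot(t-t_0)\big).
\]
On the longest line, $|g|\ge1-2\pi\Lambda\Gamma/G\ge1/2$. Thus $\|g\|_X^2\ge1/(4\Gamma)$, while $\|g\|_2^2=1/\Lambda$.
\end{proof}

Part (a) is sharp by Theorem \ref{upper}(a). Part (b) covers the schemes of \cite{Kam}, which have $O(\log k)$ lines and $O(k\log k)$ samples. Deleting repeated copies of the origin, as is done there, changes the estimate by at most a constant factor. The result does not address special frequency sets such as hyperbolic crosses.

For comparison, we finish with the elementary count of what subtraction achieves.

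\begin{proposition}\label{subtract}
Let $S$ have size $k$ and bandwidth $N$. Put $r=2^L-1$, and let $p>N$ be a prime with $p\ge4k^{1+1/r}$. Then some scheme of $L$ closed lines of length $p$ has
\[
\amp(X,S)\le\sqrt L\,(1+N^{r/2})^L .
\]
\end{proposition}

\begin{proof}
Choose lines through the origin one at a time, with random steps as in Theorem \ref{upper}(b). Suppose $k_{i-1}$ frequencies remain before line $i$, where $k_0=k$. Remove those that share their bin with no other remaining frequency. By Markov's inequality, $k_i\le2k_{i-1}^2/p$ with probability at least $1/2$.

An affine subspace of $\mathbb F_p^d$ of dimension less than $r$ projects injectively to fewer than $r$ coordinates. It therefore contains at most $N^{r-1}$ points of $S$. A bin with more points must contain $r+1$ affinely independent ones, and the probability that any such bin exists is at most $k^{r+1}p^{-r}\le1/4$. We can thus choose each line so that $k_i\le2k_{i-1}^2/p$ and every bin has at most $N^{r-1}$ points of $S$. Iterating gives $k_L\le k(2k/p)^r<1$.

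Let $b_i$ be the norm of the coefficients removed in the first $i$ steps. A coefficient removed at step $i$ equals its bin sum minus coefficients removed earlier, and the bins involved are disjoint. By (\ref{bins}) and the Cauchy--Schwarz inequality,
\[
b_i\le(1+N^{r/2})\,b_{i-1}+\sqrt L\,\|f\|_X .
\]
Since $b_0=0$ and $b_L=\|f\|_2$, the claim follows.
\end{proof}

In particular, for $L\ge2$ and small $\varepsilon$, the bandwidth in Theorem \ref{main} must grow with $\kappa$. The proposition also shows that, when $N\le k$, exact data on $\lceil\log_2(1+\log_2k)\rceil$ closed lines of prime length $O(k)$ determine the signal. By Theorem \ref{many}(a), there are planar sets on which every such scheme amplifies noise by at least $\exp(\Omega(\log k/(\log\log k)^2))$.

\section{CONCLUSION}

We have determined the cost of stable recovery along a fixed number of tilts. For example, three tilts recover $k$ given modes of bandwidth $k$ from $O(k^{8/7})$ exact samples. Bounded noise amplification raises the optimal exponent to $4/3$, and a bounded condition number raises it to $2$. At near-linear sample size, noise increases the required number of tilts exponentially. The obstruction to stability is a star of collisions around one frequency, rather than a cube.

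Two gaps remain when the number of tilts grows. For closed lines of prime length, the bounds in Theorem \ref{many} differ by a factor $\log\log\Gamma$, which comes from the quadratic residue construction. For arbitrary lines we proved only $(\log k)^{1/3-o(1)}$, and we do not know whether overlapping lines can do substantially better than $\log k/\log\log k$. It would also be of interest to find the optimal exponent when the noise is bounded at each sample rather than in mean square.

\end{document}
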